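# Staying Ahead of the Leader: Switching Budgets Between Stochastic and Adversarial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-information online learning when changes of action are budgeted or priced, and the losses are neither i.i.d. nor fully adversarial. We design a lazy primal-dual algorithm that forms its own predictions and uses them to play ahead of the regularized leader. For experts with a hard budget of $S$ switches and noisy losses whose means have total variation $V$, the minimax regret is $\tilde\Theta(\sqrt T+\min\{T/S,\,TV/S^3\})$ once $S$ exceeds a polylogarithmic threshold. Hence $\tilde\Theta(1+T^{1/6}V^{1/3})$ switches are necessary and sufficient for $\tilde O(\sqrt T)$ regret. With $\Gamma\ge1$ change points, the number is $\tilde\Theta(\sqrt\Gamma)$. When movement has unit price, the optimal bound in terms of the gradient variation $V_2\ge 1$ is $\Theta(T^{3/8}V_2^{1/8})$. The algorithm needs no knowledge of $V$, $V_2$ or $\Gamma$.

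## I. Introduction

In online convex optimization (OCO) [1], a learner picks $x_t$ in a convex set $\mathcal X$, observes a convex loss $f_t$, and pays $f_t(x_t)$. It is judged by its *regret*:

$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x). \tag{1}$$

Prediction with $n$ experts is the case of linear losses on the simplex, where the learner plays a random vertex.

In many applications, such as rerouting traffic or redeploying a model, changing the action consumes a resource. One then also has to control the *movement*:

$$\mathcal M_T=\sum_{t=2}^T\|x_t-x_{t-1}\|. \tag{2}$$

For experts with the $\ell_1$ norm, this is twice the number of switches. Movement may be limited by a *budget*. Alternatively it may have a *price* $\lambda$, and the objective becomes $\mathcal R_T+\lambda\mathcal M_T$.

Two extremes are well understood. Against arbitrary oblivious losses, $S$ switches give regret of order $\sqrt T+T/S$, so about $\sqrt T$ switches are needed for the unconstrained rate [2]–[4]. Against i.i.d. losses, logarithmically many suffice [5], [6].

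Losses that drift, or that change occasionally, lie between these extremes. Following every change is expensive, while the adversarial bound ignores the structure altogether. This leads to the question: *how much switching does a learner need when the losses are only mildly non-stationary?*

### A. Related Work

The worst-case trade-off for experts is due to [2], [3], and hard budgets are treated in [4]. For OCO, [6] studies oblivious and i.i.d. losses as separate cases. The minimax regret is $\Theta(\sqrt T+T/S)$ under a movement budget [7], and $\Theta(T/\sqrt S)$ with $S$ changes of action against an adaptive adversary [8]. Priced movement also underlies learning with memory [9].

When switching is free, optimistic methods have regret $O(\sqrt{1+V_2})$, where $V_2$ is the gradient variation [10], [11]. They also interpolate between stochastic and adversarial losses [12]. Zhao, Li and Zhou [13] argued that this bound cannot survive switching costs, but did not identify the rate that replaces it. See [14] for a related obstruction. Adaptive batching [15], [16] gives a bound of order $(\sum_t\|\nabla f_t\|)^{1/2}$ at unit price, which is still $\sqrt T$ for slowly drifting losses of constant size. Other works consider moving benchmarks [17], [18], or losses with memory and externally supplied predictions [19].

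Our method builds on the lazy Lagrangians of Anderson, Iosifidis and Leith [20], which were developed for time-varying additive constraints. We take three things from that work:

- An unplayed *prescient* sequence of Follow-the-Regularized-Leader (FTRL) iterates drives the multiplier.
- The played actions are analyzed through their distance from that sequence.
- The regularization grows with the multiplier and with the square root of the accumulated prediction errors.

We also use the be-the-leader argument with its negative term [2], [21], and an exponential multiplier as in [22]. Extrapolation beyond a single step has been used for delayed feedback [23].

### B. Contributions

We introduce SAL (*Stay Ahead of the Leader*). Whenever its prediction holds up, SAL earns negative regret proportional to the price of its movement (Theorem 1). Theorem 2 derives the optimal rates for priced movement. Theorem 3 gives a budgeted guarantee for every individual loss sequence, in terms of how well a polygon approximates the cumulative loss. Theorem 4 answers the question above for noisy experts, and Theorem 5 provides matching lower bounds.

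Table I summarizes the results. For example, $V=1$ requires only about $T^{1/6}$ switches, where earlier guarantees require $T^{1/2}$. Change points produce a sharp transition. Up to logarithms, the regret is $T/S$ below $S=\sqrt\Gamma$ and $\sqrt T$ above it. To our knowledge, these intermediate rates were not known.

| Paper | Resource | Losses | Rate |
|---|---|---|---|
| [2]–[4] | $S$ switches | arbitrary | $\sqrt T+T/S$ |
| [5], [6] | $O(\log T)$ switches | i.i.d. | $\sqrt T$ |
| [7] | movement $S$ | arbitrary | $\sqrt T+T/S$ |
| [8] | $S$ changes, deterministic | arbitrary | $T/\sqrt S$ |
| [2] | unit price | arbitrary | $\sqrt T$ |
| **SAL** | $S$ switches | noisy, drift $V$ | $\sqrt T+\min\{T/S,\,TV/S^3\}$ |
| **SAL** | $\tilde O(\sqrt\Gamma)$ switches | noisy, $\Gamma$ changes | $\sqrt T$ |
| **SAL** | movement $S$ | drift $V$ | $S+\min\{T/S,\,TV/S^3\}$ |
| **SAL** | $S$ changes, deterministic | drift $V$ | $\sqrt S+\min\{T/\sqrt S,\,TV/S^{3/2}\}$ |
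| **SAL** | unit price | drift $V$ | $(TV)^{1/4}\le T^{3/8}V_2^{1/8}$ |

*Table I. Logarithmic factors are omitted. The last row has no logarithmic factor in $T$.*

### C. Assumptions and Notation

Fix a norm $\|\cdot\|$. For a function $g$ on $\mathcal X$, define the Lipschitz seminorm

$$\|g\|_*=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\|x-y\|}.$$

For linear $g$, it is at most the dual norm of the gradient. We write $f_{a:b}=\sum_{t=a}^b f_t$, assume $T\ge2$, and set $L=\lceil\log_2 2T\rceil$. Tildes on $O$ and $\Theta$ hide polylogarithmic factors in $T$ and $n$.

**A1.** The set $\mathcal X\subset\mathbb R^d$ is convex and compact. There is a continuous 1-strongly convex function $\psi:\mathcal X\to[0,\rho^2]$.

**A2.** Each $f_t$ is convex, satisfies $\|f_t\|_*\le1$, and is fully revealed after $x_t$ is chosen.

**A3.** Each prediction $\tilde f_k$ is convex and satisfies $\|\tilde f_k\|_*\le1$.

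We can take $\rho^2=1/2$ on the Euclidean unit ball, and $\rho^2=\ln n$ on the simplex with the $\ell_1$ norm. Our predictions are zero or averages of past losses, so A3 holds automatically.

The *drift* is $V=\sum_{t=2}^T\|f_t-f_{t-1}\|_*$, and $\Gamma$ counts the rounds with $f_t\ne f_{t-1}$. The *gradient variation* $V_2$ is the sum over $t$ of the largest squared dual norm of $\nabla f_t-\nabla f_{t-1}$ on $\mathcal X$. By Cauchy–Schwarz, $V\le\sqrt{TV_2}$.

### D. Paper Organization

Section II presents SAL and its basic bounds. Section III obtains rates for priced and budgeted movement. Section IV treats noisy experts, Section V proves the lower bounds, and Section VI concludes. The Appendix proves three supporting lemmas.

## II. The SAL Algorithm

We work with the Lagrangian $\mathcal R_T+\lambda\mathcal M_T$, where the multiplier may change over time. SAL divides time into phases and plays one action per phase. At the start of phase $k$, in round $a_k$, it has a multiplier $\lambda_k$, a radius $r_k$, and a prediction $\tilde f_k$ of the coming losses. It sets $\sigma_k=96\lambda_k/r_k$ and computes the leader

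$$y_k=\arg\min_{x\in\mathcal X}\{\sigma_k\psi(x)+f_{1:a_k-1}(x)\}. \tag{3}$$

It then plays the best predicted point near the leader:

$$w_k\in\arg\min\{\tilde f_k(x):x\in\mathcal X,\ \|x-y_k\|\le2r_k\}. \tag{4}$$

After each round $t$ of the phase, it computes the prescient action and the accumulated error:

$$z_t=\arg\min_{x\in\mathcal X}\{\sigma_k\psi(x)+f_{1:t}(x)\},\qquad E_t=\sum_{s=a_k}^t(f_s-\tilde f_k). \tag{5}$$

> **Algorithm 1: Stay Ahead of the Leader (SAL)**
>
> For phases $k=1,2,\dots$:
>
> 1. Choose $\lambda_k$, $r_k$ and $\tilde f_k$. Compute $y_k$ and $w_k$ by (3) and (4).
> 2. In each round $t$ of the phase, play $x_t=w_k$, observe $f_t$, and compute (5).
> 3. If $\|E_t\|_*>\lambda_k$, end the phase as a *failure*.
> 4. Otherwise, if $\|z_t-y_k\|\ge r_k$, end it as a *success*.

**Performance.** Let $P$ be the number of phases started by round $T$. Let $\mathcal F$ consist of the failed phases together with phase $P$. The parameters may depend on the past, provided that

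$$\lambda_k\ge1,\qquad r_{k+1}\le r_k,\qquad 1\le\frac{\sigma_{k+1}}{\sigma_k}\le1+\frac{r_k^2}{8\rho^2}. \tag{6}$$

> **Theorem 1.** Under A1–A3 and (6), SAL satisfies, on every loss sequence:
>
> $$\textbf{(a)}\quad\mathcal R_T\le\sigma_1\rho^2+24\sum_{k\in\mathcal F}\lambda_kr_k-24\sum_{k\notin\mathcal F}\lambda_kr_k,$$
>
> $$\textbf{(b)}\quad\mathcal M_T\le7\sum_{k<P}r_k.$$

**Discussion.** A successful phase moves the action by at most $7r_k$ and reduces the regret bound by $24\lambda_kr_k$. It therefore pays for its own movement, and only failures need to be counted.

The gain arises because $w_k$ is about as good as the point the leader reaches at the *end* of the phase. An ordinary optimistic step anticipates one round, whereas (4) anticipates a whole phase of unknown length. Also, the failure test is applied to the sum of the errors, which allows noise to cancel.

### A. Regret Bound

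Let $b_k$ be the last round of phase $k$. Write $v_k=z_{b_k}$ and $F_k=f_{a_k:b_k}$.

**Lemma 1.** *For every phase, $\|v_k-y_k\|\le2r_k$ and $\|E_{b_k}\|_*\le3\lambda_k$. For $k<P$, also $\|y_{k+1}-v_k\|\le r_k$.*

*Proof.* Suppose $\Phi$ and $\Phi+g$ are $\sigma$-strongly convex, with minimizers $u$ and $v$. Adding their quadratic growth inequalities gives

$$\sigma\|u-v\|^2\le g(u)-g(v). \tag{7}$$

With $g=f_t$, this shows that one round moves the leader by at most $1/\sigma_k\le r_k$. Before round $b_k$ the phase had not ended. Hence the leader was within $r_k$ of $y_k$, and the accumulated error had seminorm at most $\lambda_k$. The last round adds at most $2\le2\lambda_k$ to that seminorm. This proves the first two claims.

For the third, take $g=(\sigma_{k+1}-\sigma_k)\psi$. By (6) and (7),

$$\sigma_k\|y_{k+1}-v_k\|^2\le(\sigma_{k+1}-\sigma_k)\rho^2\le\sigma_kr_k^2/8.\qquad\square$$

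By Lemma 1, $v_k$ is feasible in (4). Thus $\tilde f_k(w_k)\le\tilde f_k(v_k)$ and $\|w_k-v_k\|\le4r_k$. Since $F_k$ equals $E_{b_k}$ plus a positive multiple of $\tilde f_k$,

$$F_k(w_k)-F_k(v_k)\le\|E_{b_k}\|_*\,\|w_k-v_k\|\le12\lambda_kr_k. \tag{8}$$

Next, let $m_k=\sigma_k\psi(v_k)+f_{1:b_k}(v_k)$ and $m_0=0$. The minimum in (3) is at least $m_{k-1}$, because $\psi\ge0$ and $\sigma_k$ is non-decreasing. Quadratic growth around $y_k$ therefore gives

$$m_k\ge m_{k-1}+\frac{\sigma_k}{2}\|v_k-y_k\|^2+F_k(v_k).$$

For $k\notin\mathcal F$, the middle term is at least $\sigma_kr_k^2/2=48\lambda_kr_k$. Also, $m_P\le\sigma_P\rho^2+\min_x f_{1:T}(x)$. Summing over the phases,

$$\sum_kF_k(v_k)-\min_x f_{1:T}(x)\le\sigma_P\rho^2-48\sum_{k\notin\mathcal F}\lambda_kr_k. \tag{9}$$

Finally, (6) gives $\sigma_P\rho^2\le\sigma_1\rho^2+12\sum_{k<P}\lambda_kr_k$. Substituting this into (9) and adding (8) for all $k$ proves Theorem 1(a).

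### B. Movement Bound

The action changes only between phases. Going from $w_k$ to $w_{k+1}$ through $y_k$, $v_k$ and $y_{k+1}$, Lemma 1 yields

$$\|w_{k+1}-w_k\|\le2r_k+2r_k+r_k+2r_{k+1}\le7r_k.$$

This proves Theorem 1(b). $\square$

## III. Convergence Rates

### A. Priced Movement

Suppose the price $\lambda\ge1$ is given. Let $h_k$ be the number of failures before phase $k$, put $f_0=0$, and choose

$$\lambda_k=\lambda,\qquad r_k=\frac{2\rho}{\sqrt{1+h_k}},\qquad\tilde f_k=f_{a_k-1}. \tag{10}$$

> **Theorem 2.** Under A1 and A2, SAL with (10) satisfies
>
> $$\mathcal R_T+\lambda\mathcal M_T\le172\,\lambda\rho\sqrt{2+\min\left\{\sqrt{TV/\lambda},\ 2T/\lambda,\ \Gamma\right\}}.$$
>
> In particular, $\mathcal R_T+\lambda\mathcal M_T=O\big(\rho\lambda+\rho\lambda^{3/4}T^{3/8}V_2^{1/8}\big)$.

*Proof.* Condition (6) holds because

$$\frac{\sigma_{k+1}}{\sigma_k}\le\sqrt{1+\frac1{1+h_k}}\le1+\frac1{2(1+h_k)}=1+\frac{r_k^2}{8\rho^2}.$$

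The $j$-th member of $\mathcal F$ has radius $2\rho/\sqrt j$. Theorem 1 thus gives

$$\mathcal R_T+\lambda\mathcal M_T\le48\lambda\rho+31\lambda\sum_{j=1}^{|\mathcal F|}\frac{2\rho}{\sqrt j}\le172\,\lambda\rho\sqrt{|\mathcal F|}.$$

Let $N$ count the failed phases other than phase 1, so that $|\mathcal F|\le N+2$. Consider one of them, with length $n_k$ and drift $D_k=\sum_{t=a_k}^{b_k}\|f_t-f_{t-1}\|_*$. Its failure implies $\lambda<n_k\min\{2,D_k\}$. Hence it lasts more than $\lambda/2$ rounds and contains a change, so $N\le\min\{2T/\lambda,\Gamma\}$. Summing over these phases and applying Cauchy–Schwarz,

$$N\sqrt\lambda\le\sum_k\sqrt{n_kD_k}\le\sqrt{TV}.\qquad\square$$

This tuning uses neither $T$ nor $V$, and Theorem 5(a) shows that the rate is optimal up to a constant. At $V_2=T^{2/3}$, the case examined in [13], the optimal rate at unit price is $T^{11/24}$.

The result extends to losses $g_t(x_{t-m},\dots,x_t)$ with memory, whose diagonal $f_t(x)=g_t(x,\dots,x)$ satisfies A2. If $g_t$ is 1-Lipschitz in each argument and $x_t=x_1$ for $t\le0$, the policy regret is at most $\mathcal R_T+m^2\mathcal M_T$, as in [9]. Theorem 2 then applies with $\lambda=m^2$.

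### B. Budgeted Movement

Under a budget, the right price is unknown. We make it an exponential function of the budget consumed so far, measured in phases. For an integer $K\ge1$, choose

$$r_k=r=\rho\sqrt{8/K},\qquad\lambda_k=(1+1/K)^{k-1}. \tag{11}$$

These values satisfy (6).

To filter noise, we predict by averaging over an adaptive window, in the spirit of [24]. Set $\tilde f_1=0$. For $k\ge2$, call an interval $H$ ending at $a_k-1$ *admissible* if its average loss $\bar f_H$ satisfies

$$\Big\|\sum_{t\in J}(f_t-\bar f_H)\Big\|_*\le\lambda_k/2\quad\text{for every interval }J\subseteq H. \tag{12}$$

A single round is always admissible. We set $\tilde f_k=\bar f_H$ for the longest admissible $H$.

Call an interval $I$ *$\varepsilon$-flat* if some function $g$ satisfies $\|\sum_{t\in J}(f_t-g)\|_*\le\varepsilon$ for every interval $J\subseteq I$. On such an interval the cumulative loss stays close to a straight line. Let $Q(\varepsilon)$ be the least number of $\varepsilon$-flat intervals that partition $\{1,\dots,T\}$.

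> **Theorem 3.** Under A1 and A2, SAL with (11) and (12) changes its action at most $KL$ times, and $\mathcal M_T\le20\rho L\sqrt K$. For every $\varepsilon\ge0$ with $Q(\varepsilon)\le K/(4L)$,
>
> $$\mathcal R_T\le272\,\rho\sqrt K\,\max\{1,4\varepsilon\}.$$

Roughly, a movement budget $S$ gives regret $S$ times the error of the best polygon with $S^2$ sides. The next lemma, proved in the Appendix, bounds that error.

**Lemma 2.** *Let $f_t=\mu_t+e_t$, where $\|\mu_t\|_*\le1$ and the sequence $(\mu_t)$ has drift at most $V$ and at most $\Gamma$ changes. Suppose $\|\sum_{t\in J}e_t\|_*\le\sqrt{\kappa|J|}$ for every interval $J$. For each integer $1\le p\le T$, we have $Q(\varepsilon_p)\le2p$, where*

$$\varepsilon_p=\sqrt{2\kappa T/p}+2\min\{T/p,\ TV/p^2\}\,\mathbf 1\{\Gamma>p\}.$$

With $K=8pL$, SAL therefore makes at most $8pL^2$ changes and satisfies

$$\mathcal M_T\le57\rho L^{3/2}\sqrt p, \tag{13}$$

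$$\mathcal R_T=O\left(\rho\sqrt L\left[\sqrt p+\sqrt{\kappa T}+\min\Big\{\frac T{\sqrt p},\frac{TV}{p^{3/2}}\Big\}\mathbf 1\{\Gamma>p\}\right]\right). \tag{14}$$

**Corollary 1.** *Let $\mathcal X$ be the Euclidean unit ball in any dimension. Without knowing $V$, SAL can be tuned to give either guarantee below.*

*(i) For $41L^{3/2}\le S\le\sqrt T$, it has $\mathcal M_T\le S$ and $\mathcal R_T=\tilde O(S+\min\{T/S,\,TV/S^3\})$.*

*(ii) For $8L^2\le S\le T$, it makes at most $S$ changes and has $\mathcal R_T=\tilde O(\sqrt S+\min\{T/\sqrt S,\,TV/S^{3/2}\})$.*

*Proof.* Take $\mu_t=f_t$ and $\kappa=0$. Use $p=\lfloor S^2/(41^2L^3)\rfloor$ for (i), and $p=\lfloor S/(8L^2)\rfloor$ for (ii). $\square$

The first term is dominated when $S\le(TV)^{1/4}$ in (i), and when $S\le\sqrt{TV}$ in (ii). Theorem 5 matches the remaining terms.

### C. Proof of Theorem 3

We show that failures at high prices are rare, and that successes at those prices pay for them. The first step is the following lemma, proved in the Appendix.

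**Lemma 3.** *With the predictor (12), at most $LQ(\varepsilon)$ failed phases have $\lambda_k\ge4\varepsilon$.*

*Movement.* A phase with $\lambda_k\ge2T$ cannot fail, since $\|E_t\|_*\le2T$. It cannot succeed either, since (7) gives $\|z_t-y_k\|\le T/\sigma_k<r$. As $(1+1/K)^K\ge2$, we have $\lambda_{KL+1}\ge2^L\ge2T$. Hence $P\le KL+1$, and Theorem 1(b) gives $\mathcal M_T\le7rKL\le20\rho L\sqrt K$.

*Regret.* Put $\delta=\max\{1,4\varepsilon\}$. By (11),

$$\sigma_1\rho^2=12rK,\qquad\sum_{k\le j}\lambda_k=K(\lambda_{j+1}-1).$$

Since $\lambda_{k+1}\le2\lambda_k$, the multipliers smaller than $\delta$ sum to at most $K(2\delta-1)$. By Lemma 3, at most $LQ(\varepsilon)+1\le K/2$ members of $\mathcal F$ have $\lambda_k\ge\delta$. Therefore

$$\sum_{k\in\mathcal F}\lambda_k\le K(2\delta-1)+K\lambda_P/2.$$

Theorem 1(a) now yields

$$\begin{aligned}\mathcal R_T&\le12rK+48r\sum_{k\in\mathcal F}\lambda_k-24r\sum_{k\le P}\lambda_k\\&\le12rK+48rK(2\delta-1)+24rK\lambda_P-24rK(\lambda_{P+1}-1)\\&\le96rK\delta\le272\rho\sqrt K\,\delta.\qquad\square\end{aligned}$$

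## IV. Experts with Noisy Losses

Let the loss vectors $\ell_t\in[0,1]^n$, with $n\ge2$, be independent of each other and of the learner's randomness. Their distributions are otherwise arbitrary, so every fixed sequence is included. In this section,

$$\mu_t=\mathbb E\ell_t,\qquad V=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty,\qquad\Gamma=|\{t\ge 2:\mu_t\ne\mu_{t-1}\}|.$$

The learner selects one expert per round and may switch at most $S$ times. Regret is measured on the realized losses.

We run SAL on the simplex and round its actions. A maximal coupling, as used in [6], controls only the expected number of switches. We add random regenerations to obtain concentration, much as restarts do in [4]. The proof is in the Appendix.

**Lemma 4.** *There is an online rounding rule with the following properties. For any fixed sequence $(x_t)$ in the simplex with $\ell_1$ movement at most $M$, it outputs experts $I_t\sim x_t$ with at most $M$ expected switches. For every integer $S\ge8+16M$, it makes more than $S$ switches with probability at most $e^{-S/32}$.*

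> **Theorem 4.** Let $S_0=1000L^{3/2}\sqrt{\ln n}$, and let $S\ge S_0$ be an integer. There is a polynomial-time algorithm, depending only on $n$, $T$ and $S$, that never exceeds $S$ switches and has
>
> $$\mathbb E\mathcal R_T=O\left(\sqrt{TL\ln n\,\ln(nT)}+\min\Big\{\frac{L^2T\ln n}{S},\ \frac{L^5TV\ln^2n}{S^3}\Big\}\right).$$
>
> If $S\ge S_0\sqrt\Gamma$, the second term can be omitted.

*Proof.* Run SAL with (11) and (12), taking $\rho^2=\ln n$, $p=\min\{T,\lfloor(S/S_0)^2\rfloor\}$ and $K=8pL$. Round by Lemma 4, and stop switching once the budget is used.

Condition on the losses, which fixes the sequence $(x_t)$. By (13), $S\ge8+16\mathcal M_T$. Also $S\ge32\ln T$. The cap therefore alters the play with probability at most $1/T$, which adds at most 1 to the expected regret.

Set $\kappa=\frac12\ln(2nT^3)$. By Hoeffding's inequality and a union bound over experts and intervals, with probability at least $1-1/T$,

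$$\Big\|\sum_{t\in J}(\ell_t-\mu_t)\Big\|_\infty\le\sqrt{\kappa|J|}\quad\text{for all intervals }J.$$

On this event (14) applies. Its complement adds at most 1 to the expected regret.

If $p=T$, the bracket in (14) is $O(\sqrt{\kappa T})$. Otherwise $S/(\sqrt2S_0)\le\sqrt p\le\sqrt T$, and substitution gives the stated bound. If $S\ge S_0\sqrt\Gamma$, then $\Gamma\le p$ and the indicator vanishes.

For the running time, (3) and (5) are exponential-weights updates, and (4) is a linear program. The seminorm of a loss vector is half the difference between its largest and smallest entries, so (12) can be checked by enumeration. $\square$

## V. Lower Bounds

We use blocks with random signs, as in [3], [4], and choose their amplitude and shape to respect the drift. Let $\mathcal X$ be either the simplex, with $q=\lfloor\log_2n\rfloor$, or the Euclidean unit ball, with $q=1$. Call a sequence of affine losses *$V$-slow* if consecutive gradients differ by at most $V/T$ in the dual norm. Such a sequence has drift at most $V$ and gradient variation at most $V^2/T$.

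> **Theorem 5.** In each case below, the stated bound holds on some fixed sequence satisfying A2. On the simplex its loss vectors lie in $[0,1]^n$. The algorithms in (a) and (b) may be randomized.
>
> **(a)** Let $\lambda\ge1$ and $B^\star=\min\{\sqrt{TV/(2\lambda)},\,T/\lambda\}\ge q$. For any algorithm, some $V$-slow sequence gives
> $$\mathbb E\big[\mathcal R_T+\tfrac\lambda2\mathcal M_T\big]\ge\frac\lambda{32}\sqrt{qB^\star}.$$
>
> **(b)** Let $q\le S\le\sqrt{qT/33}$. For any algorithm that guarantees $\mathbb E\mathcal M_T\le2S$, some $V$-slow sequence gives
> $$\mathbb E\mathcal R_T\ge\frac{qT}{264S}\min\Big\{1,\frac{qV}{66S^2}\Big\}.$$
> If also $S\le\sqrt{q\Gamma/33}$, some sequence with at most $\Gamma$ changes gives $\mathbb E\mathcal R_T\ge qT/(264S)$.
>
> **(c)** On the ball with $d\ge3$, for any deterministic algorithm with at most $S\ge1$ changes, some sequence with drift at most $V$ gives
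> $$\mathcal R_T\ge\frac T{\sqrt{S+1}}\min\Big\{1,\frac V{2S}\Big\}.$$

*Proof.* Choose linear functions $\varphi_1,\dots,\varphi_q$ of dual norm one that attain every pattern in $\{\pm1\}^q$ on $\mathcal X$. On the ball, use a coordinate. On the simplex, label the experts with sign patterns so that every pattern occurs.

Take $B=qm\le T$ blocks of length $\tau=\lfloor T/B\rfloor\ge T/(2B)$. Assign $m$ blocks to each function, and let $c(j)$ be the index assigned to block $j$. Draw independent uniform signs $\xi_j$. In the $i$-th round of block $j$, use

$$f_t=\frac12+\frac\alpha2\,\xi_j\,\omega_i\,\varphi_{c(j)},\qquad\alpha\in[0,1].$$

In any remaining rounds use $f_t=1/2$. We consider two profiles:

- The *constant* profile $\omega_i=1$ has at most $B$ changes.
- The *tent* profile $\omega_i=\min\{i,\tau+1-i\}/\tau$ changes the gradient by at most $\alpha/\tau$ per round. It is therefore $2\alpha B$-slow.

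Both satisfy $\tau/4\le\sum_i\omega_i\le\tau$. Hence $A=\frac\alpha2\sum_i\omega_i$ lies between $\alpha T/(16B)$ and $\alpha T/(2B)$.

The learner's first action in block $j$ is independent of $\xi_j$. Its other actions in that block are within distance $M_j$ of the first, where $M_j$ is its movement inside the block. Its expected total loss is thus at least $T/2-A\,\mathbb E\sum_jM_j$.

The best fixed action has loss $T/2-A\sum_{c}\big|\sum_{j:c(j)=c}\xi_j\big|$. By Khintchine's inequality, a sum of $m$ uniform signs has expected absolute value at least $\sqrt{m/2}$. Therefore

$$\mathbb E\mathcal R_T\ge A\Big(\sqrt{qB/2}-\mathbb E\sum_jM_j\Big)\ge A\Big(\sqrt{qB/2}-\mathbb E\mathcal M_T\Big). \tag{15}$$

For (a), use the tent with $m=\lfloor B^\star/q\rfloor$ and $\alpha=\lambda B/T$. Then $B^\star/2\le B\le B^\star$, $\alpha\le1$, $2\alpha B\le V$, and $\lambda/16\le A\le\lambda/2$. The bound follows from (15).

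For (b), take $m=\lceil32S^2/q^2\rceil$. Then $\sqrt{qB/2}\ge4S$ and $B\le33S^2/q\le T$. By (15),

$$\mathbb E\mathcal R_T\ge2SA\ge\frac{\alpha qT}{264S}.$$

Use the tent with $\alpha=\min\{1,V/(2B)\}$ for the first claim, and the constant profile with $\alpha=1$ for the second. In both (a) and (b), averaging over the signs yields a fixed sequence.

For (c), we rescale the adversary of [8]. Let $\alpha=\min\{1,V/(2S)\}$. In round 1, and whenever the action changes, choose a gradient of norm $\alpha$ orthogonal to the new action and to the sum of the past gradients. Keep it until the next change. The drift is at most $2\alpha S\le V$, and the learner's loss is zero. If the resulting runs have lengths $\tau_j$, the best action has loss $-\alpha(\sum_j\tau_j^2)^{1/2}\le-\alpha T/\sqrt{S+1}$. $\square$

**Discussion.** Since $\rho^2\le2q$, part (a) matches Theorem 2 up to an absolute constant whenever $B^\star\ge q$. This includes the dependence on $\lambda$ and $n$. Taking $V=\sqrt{TV_2}$ gives the matching gradient-variation bound.

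For noisy experts, the $\sqrt T$ term is also necessary. When $T\ge q$, take $m=\lfloor T/q\rfloor$ and $\alpha=1$ in the construction. The blocks then have length one, so every $M_j$ is zero. The losses are independent with constant means, and (15) gives $\mathbb E\mathcal R_T\ge\sqrt{qT}/4$. This also covers $S>\sqrt{qT/33}$, where $T/S=O(\sqrt T)$. Together with part (b) and Theorem 4, the minimax regret for $S\ge\max\{S_0,q\}$ and $T\ge q$ is

$$\tilde\Theta\Big(\sqrt T+\min\Big\{\frac TS,\ \frac{TV}{S^3}\Big\}\Big).$$

## VI. Conclusions

A learner that plays ahead of the regularized leader recovers the cost of predictable movement. Its need to switch is then governed by the square root of the number of failed predictions. Combined with a lazy multiplier, this determines the trade-off between regret and switching from stationary to adversarial losses, as well as the optimal gradient-variation bound under switching costs.

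The priced rates are tight up to constants. The budgeted rates are tight only up to logarithms, and on fully adversarial losses the earlier bounds remain better by such factors. For nonlinear losses, SAL evaluates Lipschitz seminorms, and we make no claim of computational efficiency in that case.

## VII. Appendix

### A. Proof of Lemma 2

Split time into $p$ intervals of length at most $\lceil T/p\rceil\le2T/p$. On any subinterval of these, the terms $e_t$ contribute at most $\sqrt{2\kappa T/p}$. We bound the contribution of $\mu_t$ in three ways.

First, with no further cuts and $g=0$, it is at most $2T/p$.

Second, scan each interval and start a new piece whenever the next round would raise the current piece's internal drift above $V/p$. Each such cut accounts for more than $V/p$ of drift, and these amounts are disjoint. There are therefore at most $p$ cuts. On each piece, take $g$ to be its first $\mu_t$. The contribution is at most $(2T/p)(V/p)$.

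Third, if $\Gamma\le p$, cut at every change and take $g=\mu_t$ on each piece. The contribution is zero.

Each construction has at most $2p$ pieces. $\square$

### B. Proof of Lemma 3

Fix a partition into $Q(\varepsilon)$ pieces that are $\varepsilon$-flat. At most $Q(\varepsilon)$ phases contain the first round of a piece. Every other phase $[a,b]$ lies in a piece $[u,v]$ with $a>u$.

Consider such a phase, with $\lambda_k\ge4\varepsilon$. Let $g$ witness the flatness of its piece, and put $H_0=[u,a-1]$ and $h=a-u$. Flatness gives $h\|\bar f_{H_0}-g\|_*\le\varepsilon$. For every interval $J\subseteq H_0$, it follows that

$$\Big\|\sum_{t\in J}(f_t-\bar f_{H_0})\Big\|_*\le2\varepsilon\le\lambda_k/2.$$

Thus $H_0$ is admissible, and the selected window contains it. Applying (12) to the selected window with $J=H_0$, and using flatness again, gives

$$h\|\tilde f_k-g\|_*\le\lambda_k/2+\varepsilon\le3\lambda_k/4.$$

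If $b-a+1\le h$, then $\|E_b\|_*\le\varepsilon+3\lambda_k/4\le\lambda_k$, so the phase does not fail. A failure therefore requires $b+1-u>2(a-u)$. In other words, it more than doubles the time elapsed in the piece.

That elapsed time is at least 1 and at most $T$, so each piece contains at most $\log_2T\le L-1$ such failures. The total is at most $LQ(\varepsilon)$. $\square$

### C. Proof of Lemma 4

*The rule.* Let $d_t=\frac12\|x_t-x_{t-1}\|_1$, and draw $I_1\sim x_1$. In round $t\ge2$, keep $i=I_{t-1}$ with probability

$$(1-d_t)\min\{1,\ x_t(i)/x_{t-1}(i)\}.$$

Otherwise *redraw*. With probability $1/(2-d_t)$ the redraw is *fresh*, meaning that it is sampled from $x_t$. With the remaining probability it is sampled from $[x_t-x_{t-1}]_+/d_t$. No redraw occurs when $d_t=0$.

*Marginals.* If $I_{t-1}\sim x_{t-1}$, a redraw has probability $1-(1-d_t)^2=d_t(2-d_t)$. The law of $I_t$ is then

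$$(1-d_t)\min\{x_{t-1},x_t\}+d_tx_t+(1-d_t)[x_t-x_{t-1}]_+=x_t.$$

Every switch is a redraw, so the expected number of switches is at most $\sum_t2d_t\le M$.

*Concentration.* Greedily divide rounds $2,\dots,T$ into maximal windows in which the values $d_t$, excluding the window's first, sum to at most $1/4$. For each window but the last, adding the first value of the next window takes this sum above $1/4$. The number of windows is thus at most $1+4\sum_td_t\le1+2M\le S/8$.

Let $\mathcal G_j$ be the history at the moment the $j$-th redraw is triggered, before its type and outcome are sampled. If it never occurs, let $\mathcal G_j$ be the whole history. Set $Y_j=1$ if the $j$-th redraw is the last in its window or never occurs, and $Y_j=0$ otherwise. Then $Y_j$ is $\mathcal G_{j+1}$-measurable.

Given $\mathcal G_j$, a triggered redraw is fresh with probability at least $1/2$. Given also that it is fresh, the expert in that round and in each later round $s$ has law $x_s$. Another redraw in the same window then has probability at most $2\cdot\frac14=\frac12$. Hence $\mathbb E[Y_j\mid\mathcal G_j]\ge1/4$.

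If more than $S$ redraws occur, then $\sum_{j\le S}Y_j$ is at most the number of windows, and so at most $S/8$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2(S/8)^2/S)=e^{-S/32}$. $\square$
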